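\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\mis}{\operatorname{mis}}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}

\title{\bf The Exact Limit of Transfer Learning for Community Detection when Relationships Are Private across Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relationship between two people often appears in many networks held by different institutions. We determine how much these source networks can improve two-community detection on a target network when differential privacy protects each node pair \emph{in all networks at once}. Each curator sees its own raw network, and the curators may interact in public without restriction. Transfer saturates: among weak sources of average degree $d$, the effective number is at most of order $\epsilon\sqrt d$ under pure privacy and $\epsilon^2d/\log(1/\delta)$ under approximate privacy, and both orders are attained. For pure privacy with small $\epsilon$ we obtain the minimax misclassification exponent with its exact constant, for sources that differ in connectivity and in their communities. The exponent is the value of a budget allocation problem built from one universal function. A multi-stage algorithm attains it, and the lower bound holds for every interactive protocol.
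\end{abstract}

\section{Introduction}

Community detection on a noisy \emph{target network} can be improved by borrowing from \emph{source networks} on the same nodes. Guo, He, Chang and Ma \cite{guo25} developed \texttt{TransNet} for sources that are heterogeneous, stored separately and privatized. Their guarantee protects one edge in one network, so every new source arrives with a new privacy budget.

The sensitive fact, however, is usually that two people are related at all. This can show in call records, payments and co-location data together, and a guarantee for each network separately weakens as networks are added. The remark following Lemma 1 of \cite{guo25} points out that protecting a node pair, or \emph{dyad}, across all networks calls for sequential composition. We ask how much can then be transferred.

Composition does not answer this question, because it only gives a sufficient condition for privacy. Dividing the budget among randomized response mechanisms removes all benefit of additional sources (Remark \ref{rem:rr}). But curators can also release nonlinear summaries, react to one another, and spend the budget only on the nodes and networks where it is useful. We allow all such protocols and obtain three results. Let $L$ be the number of sources, $d_l\asymp d$ their average degrees, $\lambda_l^2\asymp\lambda^2$ their signal-to-noise ratios, and $h_l$ a bound on the probability that a node changes community in source $l$.

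$\bullet$ First, transfer saturates. For $\lambda=O(1)$, and a target that provides a rough initial clustering, the minimax misclassification rate is $\exp\{-\Theta(N\lambda^2)\}$, where
\[
N=\min\{L,\epsilon\sqrt d\}\ \text{ under pure privacy},\qquad
N=\min\Big\{L,\frac{\epsilon^2d}{\log(1/\delta)}\Big\}\ \text{ under approximate privacy}.
\]
The cap is caused by separate storage: one trusted aggregator can use up to order $n/d$ sources in full.

$\bullet$ Second, we find the exact exponent. For weak sources and pure privacy with $\epsilon\to0$, the minimax rate is
\[
\exp\Big\{-\frac{1+o(1)}2\max_{\sum_l\epsilon_l\le\epsilon}\ \sum_{l=1}^L(1-2h_l)^4\lambda_l^2\,J(\epsilon_l\sqrt{d_l})\Big\},
\]
where $J$ is a universal concave function. The formula determines which sources to use, how much budget each receives, and how to weight them.

$\bullet$ Third, we give a protocol that attains this exponent. Each dyad enters the statistics of two nodes, so a direct scheme can spend only $\epsilon/2$ on a node. Our protocol recovers this factor of two by withdrawing doubtful nodes from the statistics of the others.

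\subsection{Related work}

Exponential minimax rates without privacy are known for one network \cite{zz16,gao17}, for layers with common communities \cite{pc16}, and for layers with randomly perturbed communities \cite{clm22}. We use the heterogeneity model of \cite{clm22}, the reduction to one node from \cite{zz16}, and the idea of refining an initial clustering from \cite{gao17}.

Edge-private recovery from one network is studied in \cite{seif22,chen23,ca26,pure26}, and adaptive degree queries are central to \cite{ca26}. For multiple networks, \cite{guo23,zhen24,guo25} flip edges independently and derive polynomial error bounds. The lower bound in \cite{guo25} concerns eigenspaces and entrywise non-interactive mechanisms. We know of no earlier minimax result for community detection with dyads protected across networks.

Our privacy notion is the network form of user-level privacy across silos. Kato et al.\ \cite{kato24} achieve that notion using secure aggregation, and Liu and Li \cite{liu26} study de-anonymization in the same setting. The minimax theory in \cite{levy21,kent24} assumes that one party sees all records of a user; \cite{kent24} finds a different saturation effect in the local model. Interaction in private regression on vertically split data is studied in \cite{acc26}.

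The product form of a transcript is a standard tool in distributed privacy and estimation \cite{mcg10,brav16}. Charging for the answer actually given, and stopping before a budget is exceeded, are ideas from \cite{ligett17,rogers16}. Proposition \ref{prop:comp}(b) adapts the blocking argument of \cite{ms90}.

\subsection{Organization}
Section \ref{sec:problem} sets up the model. Section \ref{sec:sat} states the saturation results, Section \ref{sec:exact} the exact exponent, and Section \ref{sec:alg} the algorithm. Section \ref{sec:concl} discusses limitations. All proofs are in the Supplementary Materials.

\section{Problem formulation}\label{sec:problem}

\subsection{Notation}
Write $[n]=\{1,\dots,n\}$ and $\|Y\|_m=(\E|Y|^m)^{1/m}$. The Lipschitz constant of $F$ is $\Lip(F)$, and $Z$ is a standard normal variable. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ may depend on $C_*$ and $h_*$ in Assumption \ref{as}, and on the bound for $\lambda$ when $\lambda=O(1)$ is assumed.

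\subsection{Data generating process}

\noindent\textbf{Network model.} The target labels are $z_0=z\in\{\pm1\}^n$. Source $l\in[L]$ has labels $z_{l,i}=z_i\xi_{l,i}$, where the signs $\xi_{l,i}$ are independent and $\P(\xi_{l,i}=-1)=h_l'\le h_l$. Given the labels, the edges are independent with
\[
A_{l,ij}\sim\mathrm{Bernoulli}\big(\rho_l(1+\gamma_lz_{l,i}z_{l,j})\big),\qquad i<j,\quad 0\le l\le L,
\]
where $0<\rho_l\le1/4$ and $0<\gamma_l\le1/2$. The numbers $\rho_l,\gamma_l,h_l$ are known. Put
\[
d_l=n\rho_l,\qquad \lambda_l=\gamma_l\sqrt{d_l},\qquad r_l=1-2h_l.
\]
The loss $\mis(\hat z,z)$ is the fraction of coordinates in which $\hat z$ differs from $z$ or from $-z$, whichever is smaller.

\medskip
\noindent\textbf{Privacy model.} Curator $l$ sees $A_l$ and has its own independent random coins. The curators and a server exchange public messages, and the estimate is computed from the transcript $\Pi$. Alphabets and the number of rounds are finite but arbitrary. There are no secret channels between curators. A transcript occurs exactly when each party's coins are consistent with it, so
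\begin{equation}\label{eq:rect}
\P(\Pi=\pi\mid A_0,\dots,A_L)=\prod_{l=0}^La_l(\pi,A_l)
\end{equation}
for some functions $a_l\ge0$, with the server's coins absorbed in $a_0$. Protocols in which data are perturbed before a curator sees them are a special case. Our lower bounds therefore cover both trust regimes of \cite{guo25}.

\subsection{Differential privacy}

\begin{definition}[Dyad-DP]
Two tuples $\mathcal A,\mathcal A'$ of networks are neighbors if they differ only at one pair $\{i,j\}$, in any number of the networks. A protocol is $(\epsilon,\delta)$-dyad-DP if $\P(\Pi\in O\mid\mathcal A)\le e^\epsilon\,\P(\Pi\in O\mid\mathcal A')+\delta$ for all neighbors and all sets $O$.
\end{definition}

The minimax risk is $\cR(\epsilon,\delta)=\inf\sup\E\mis(\hat z,z)$. The infimum is over all $(\epsilon,\delta)$-dyad-DP protocols, and the supremum is over $z$ and $h'_l\le h_l$.

The next proposition says that basic and advanced composition are necessary, transcript by transcript.

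\begin{proposition}\label{prop:comp}
Fix a pair $\{i,j\}$ and $0<\epsilon\le1$.

(a) For an $(\epsilon,0)$-dyad-DP protocol and a possible transcript $\pi$, let $\epsilon_{l,ij}(\pi)$ be the largest change in $\log a_l(\pi,\cdot)$ caused by switching the pair. Then $\sum_l\epsilon_{l,ij}(\pi)\le\epsilon$.

(b) For an $(\epsilon,\delta)$-dyad-DP protocol and a fixed input, let $v_l=\log\{a_l(\Pi,A_l)/a_l(\Pi,A_l')\}$, where $A'_l$ is $A_l$ with the pair switched. Let $\delta_1=\sqrt{6\delta/\epsilon}$, and let $m\ge1$ be an integer with $24^m\delta_1<1$. With probability at least $1-\delta_1$, the $m$ largest $|v_l|$ sum to at most $6\epsilon$, and the squares of the others sum to at most $32\epsilon^2/m$.
\end{proposition}

These losses depend on the transcript and on the dyad, so no curator has a fixed privacy level. The lower bounds must therefore control a curator's information by its \emph{average} loss.

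\section{Saturation}\label{sec:sat}

\begin{assumption}[Comparable sources]\label{as}
For constants $C_*\ge1$ and $h_*<1/2$, every source satisfies $\rho\le\rho_l\le C_*\rho$, $\gamma\le\gamma_l\le C_*\gamma$ and $h_l\le h_*$. With $d=n\rho$, we have $d^{-1/2}\le\epsilon\le1$, and $n$ exceeds an absolute constant.
\end{assumption}

This assumption is in force throughout. Write $\lambda=\gamma\sqrt d$, and measure the strength of the target under privacy by
\[
\cE_0=\min\{\lambda_0^2,\ \epsilon\gamma_0d_0\}.
\]

\begin{theorem}[Pure privacy]\label{th:pure}
Let $\cE=\min\{L\lambda^2,\ \epsilon\sqrt d\,\lambda^2,\ \epsilon\sqrt d\,\lambda\}$. For every $L$,
\[
\cR(\epsilon,0)\ge c\exp\{-C(\cE_0+\cE)\}.
\]
If $\cE_0$ exceeds an absolute constant $C_0$, and either $\lambda=O(1)$ or all $h_l=0$, then $\cR(\epsilon,0)\le C\exp(-c\,\cE)$.
\end{theorem}

\begin{remark}
The exponents match when $C_0\le\cE_0\lesssim\cE$, the regime in which the sources matter. The number $\epsilon\sqrt d$ arises as follows. A node's degree fluctuates on the scale $\sqrt d$. Noise of that size loses only a constant fraction of the information and costs about $1/\sqrt d$ of the budget.

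Let $\Delta=\gamma d$ be the gap between the within-community and between-community degrees. For $\lambda\le1$ and unlimited $L$, we have $\cE=\epsilon\Delta^2/\sqrt d$. So if $C_0\le\cE_0=O(1)$, a sufficiently large number of sources makes consistent recovery possible exactly when $\Delta\gg d^{1/4}/\sqrt\epsilon$. A single non-private network needs $\Delta\gg d^{1/2}$.
\end{remark}

\begin{remark}\label{rem:rr}
With randomized response at levels $\epsilon_l$, where $\sum_l\epsilon_l\le\epsilon$, the sources contribute a Kullback--Leibler divergence of $O(\sum_ln\epsilon_l^2\rho^2\gamma^2)=O(\epsilon^2\rho\lambda^2)$ to the test of one label. This does not grow with $L$ at all.
\end{remark}

\begin{theorem}[Approximate privacy]\label{th:approx}
Suppose $\lambda=O(1)$, $0<\delta\le10^{-8}(\epsilon/L)^3$ and $\epsilon^2d\ge\log^3(1/\delta)$. Let $\cE_\delta=\lambda^2\min\{L,\epsilon^2d/\log(1/\delta)\}$. Then
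\[
\cR(\epsilon,\delta)\ge c\exp\{-C(\lambda_0^2+\cE_\delta)\}.
\]
If $\cE_0\ge C_0$, then $\cR(\epsilon,\delta)\le C\exp(-c\,\cE_\delta)$.
\end{theorem}

The next result shows that the privacy notion alone does not cause these caps.

\begin{corollary}\label{cor}
Suppose all sources have parameters $(\rho_l,\gamma_l,h_l)=(\rho,\gamma,0)$, with $\lambda\le1$ and $L\le n/(4d)$, and suppose $\cE_0\ge C_0$. If one trusted party sees the union of the source networks, risk $C\exp(-cL\lambda^2)$ is attainable under $(\epsilon,0)$-dyad-DP.
\end{corollary}

\section{The exact exponent}\label{sec:exact}

A \emph{channel} $k$ is a finite family of positive functions $k_y$ on $\mathbb R$ with $\sum_yk_y=1$ and each $\log k_y$ Lipschitz. On input $x$ it returns $y$ with probability $k_y(x)$. Let $Y$ be its output on input $Z$, and define its score, information and cost by
\[
s(y)=\E[Z\mid Y=y],\qquad I(k)=\E s(Y)^2,\qquad \cost(k)=\E\Lip(\log k_Y).
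\]

\begin{definition}[Optimal exponent]
Let $J(\eta)=\sup\{I(k):\cost(k)\le\eta\}$ and
\begin{equation}\label{eq:star}
\cE^*(\epsilon)=\frac12\max\Big\{\sum_{l=1}^Lr_l^4\lambda_l^2J(\epsilon_l\sqrt{d_l}):\ \epsilon_l\ge0,\ \sum_l\epsilon_l\le\epsilon\Big\}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:J}
(a) $J$ is concave and nondecreasing, and $\eta^2/(\eta^2+2)\le J(\eta)\le\min\{1,C\eta\}$. Hence $J(\eta)\asymp\min\{\eta,1\}$, and $\kappa=\lim_{\eta\downarrow0}J(\eta)/\eta$ lies in $[2^{-3/2},\infty)$.

(b) For each $\tau\in(0,1)$ there is a finite list of channels with positive information such that, for every $\eta\ge0$, some $k$ in the list and some $f\in[0,1]$ satisfy $f\cost(k)\le\eta$ and $fI(k)\ge(1-\tau)J(\eta)$. For each listed channel, $F(x)=\sum_ys(y)k_y(x)$ is odd.
\end{proposition}

In particular, $\cE^*(\epsilon)\asymp\lambda^2\min\{L,\epsilon\sqrt d\}$. The following is our main result. All parameters in it may depend on $n$.

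\begin{theorem}[Exact exponent]\label{th:exact}
Let $n\to\infty$ with $\rho\to0$, $\lambda\to0$, $\log L=o(n)$ and $1\ll\cE_0\ll\cE^*(\epsilon)$. Then
\[
(1-o(1))\,\cE^*(\epsilon)\ \le\ -\log\cR(\epsilon,0)\ \le\ (1+o(1))\,\cE^*(e^\epsilon-1).
\]
By concavity, $\cE^*(e^\epsilon-1)\le\epsilon^{-1}(e^\epsilon-1)\cE^*(\epsilon)$. Thus, if also $\epsilon\to0$,
\[
\cR(\epsilon,0)=\exp\{-(1+o(1))\,\cE^*(\epsilon)\}.
\]
\end{theorem}

\begin{remark}
For identical sources, $\cE^*(\epsilon)=\frac12r^4\lambda^2L\,J(\epsilon\sqrt d/L)$. If $L\ll\epsilon\sqrt d$, this is $(1+o(1))r^4L\lambda^2/2$ and does not depend on $\epsilon$. If $L\gg\epsilon\sqrt d$, it is
\[
(1+o(1))\,\frac\kappa2\,(1-2h)^4\,\frac{\epsilon\Delta^2}{\sqrt d}
\]
and does not depend on $L$. The fourth power appears because heterogeneity weakens both ends of an edge, and a weak source cannot reveal which of its own nodes have changed community.
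\end{remark}

\begin{remark}
The allocation in \eqref{eq:star} is of water-filling type. A source receives no budget if $\kappa r_l^4\lambda_l^2\sqrt{d_l}$ lies below a common level. The informative sources are therefore ranked by $r_l^4\lambda_l^2\sqrt{d_l}$. At equal heterogeneity and signal-to-noise ratio, the denser network is the more valuable one.
\end{remark}

\section{Algorithm}\label{sec:alg}

Fix $\tau\in(0,1/10)$ and an even integer $M$. Let $(\epsilon_l)$ solve \eqref{eq:star} for the budget $(1-3\tau)\epsilon$. For source $l$, take $(k,f)$ from Proposition \ref{prop:J}(b) at $\eta=\epsilon_l\sqrt{d_l}$. Let $k_l$ run $k$ with probability $f$ and return a blank otherwise, and let $s_l$ and $I_l$ be its score and information. Put
\[
\mu=\frac1{2M}\sum_lr_l^4\lambda_l^2I_l\ \ge\ \frac{1-4\tau}M\,\cE^*(\epsilon).
\]
Split the sources into batches $B_1,\dots,B_M$ such that
\begin{equation}\label{eq:batch}
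\frac12\sum_{l\in B_t}r_l^4\lambda_l^2I_l=(1+o(1))\mu,\qquad
\sum_{l\in B_t}\frac{\cost(k_l)}{\sqrt{d_l}}\le\frac{(1-2\tau)\epsilon}M.
\end{equation}
Under the conditions of Theorem \ref{th:exact}, the summands are $o(\mu)$ and $o(\epsilon)$ respectively, so a random split works by Chebyshev's inequality.

The \emph{pilot with budget $\epsilon_0$} is a draw from the exponential mechanism \cite{mt07}:
\begin{equation}\label{eq:pilot}
\P(\tilde z=x\mid A_0)\propto\exp\Big\{t_0\sum_{i<j}(A_{0,ij}-\rho_0)\mathbf 1\{x_i=x_j\}\Big\},\qquad t_0=\min\{\epsilon_0,\gamma_0/4\}.
\end{equation}
The \emph{margin} of node $i$ in source $l$, against a reference set $R$, is
\[
G_{l,i}(R)=d_l^{-1/2}\sum_{j\in R\setminus\{i\}}\tilde z_j(A_{l,ij}-\rho_l).
\]

\begin{algorithm}[ht]
\caption{Transfer under dyad-DP}\label{alg}
\textbf{Step 1 (Pilot).} The target curator publishes $\tilde z$ with budget $\tau\epsilon$. Set $R_1=[n]$.

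\smallskip
\textbf{Step 2 (Queries).} For stages $t=1,\dots,M$:
\begin{enumerate}
\item Node $i$ is \emph{active} if $t\le M/2$, or if it was withdrawn at stage $t_i$ and $t\le M-t_i$.
\item For each active $i$, the curators $l\in B_t$ in turn publish the output $y_{l,i}$ of $k_l$ on input $G_{l,i}(R_t)$. An answer $y$ is charged $\Lip(\log k_{l,y})/\sqrt{d_l}$ to node $i$. A curator stays silent if its most expensive answer would raise the charge of $i$ in this stage above $(1-\tau)\epsilon/M$.
\item Put $T_{i,t}=\sum_{l\in B_t}r_l^2\lambda_l\,s_l(y_{l,i})$, where silence has score zero.
\item If $t\le M/2$, \emph{withdraw} every $i\in R_t$ with $|T_{i,t}|<2(1-\tau)\mu$ and set $t_i=t$. The nodes not withdrawn so far form $R_{t+1}$.
\end{enumerate}
\textbf{Step 3 (Clustering).} Let $\hat z_i$ be the sign of the sum of $T_{i,t}$ over the stages in which $i$ was active.
\end{algorithm}

Most nodes stop after $M/2$ stages. This is enough because a stage with a decisive statistic contributes twice as much to the error exponent as an arbitrary stage. A doubtful node stops serving as a reference for the others, and the budget saved on its dyads pays for its additional stages.

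\begin{theorem}\label{th:alg}
Algorithm \ref{alg} is $(\epsilon,0)$-dyad-DP on all inputs. Under the conditions of Theorem \ref{th:exact}, its risk is at most $\exp\{-(1-5\tau-1/M-o(1))\,\cE^*(\epsilon)\}$.
\end{theorem}

\section{Conclusion}\label{sec:concl}

When relationships are protected across separately stored networks, only a bounded number of sources can be used in effect, and \eqref{eq:star} gives the best use of them. Going further requires a resource outside the model, such as a trusted aggregator or secure computation.

The results have limitations. They concern two communities with known connectivity parameters, and the upper bounds need a rough pilot from the target. The exact constant is proved for weak sources and $\epsilon\to0$; for fixed $\epsilon$ a factor of at most $(e^\epsilon-1)/\epsilon$ remains. We have no closed form for $\kappa$. Steps 2 and 3 take polynomial time, but we make no such claim for \eqref{eq:pilot}. Any pilot with the guarantee of Lemma \ref{lem:pilot} can replace it.

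\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}
\setcounter{subsection}{0}\setcounter{equation}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

Section \ref{app:tech} proves the propositions and the technical lemmas. Section \ref{app:main} proves the theorems. Section \ref{app:aux} states the published results that we use.

\subsection{Proofs of propositions and technical lemmas}\label{app:tech}

\subsubsection*{Proof of Proposition \ref{prop:comp}}
(a) Under pure DP, a possible transcript has positive probability on every input, so all $a_l(\pi,\cdot)$ are positive. For each $l$, choose an ordered pair of networks attaining $\epsilon_{l,ij}(\pi)$. The two resulting tuples are neighbors, and by \eqref{eq:rect} their log-likelihood ratio at $\pi$ is $\sum_l\epsilon_{l,ij}(\pi)$.

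(b) For each set $S$ of curators, $\sum_{l\in S}v_l$ is a log-likelihood ratio between neighbors. Apply DP to the events that it exceeds $2\epsilon$ and that it is below $-2\epsilon$. This gives
\[
\P\Big(\Big|\sum_{l\in S}v_l\Big|>2\epsilon\Big)\le\frac\delta{1-e^{-\epsilon}}+\frac\delta{e^{2\epsilon}-e^\epsilon}\le\frac{3\delta}\epsilon .
\]
Now take $S$ uniformly at random. By Markov's inequality, with probability at least $1-\delta_1$ over $\Pi$, the chance that $S$ or its complement violates the bound $2\epsilon$ is at most $\delta_1$. For such a transcript all $v_l$ are finite, and independent uniform signs $\sigma_l$ satisfy $\P(\sum_l\sigma_lv_l>4\epsilon)\le\delta_1$.

Sort the $|v_l|$ in decreasing order and deal them cyclically into $m$ groups, with Euclidean norms $N_1,\dots,N_m$. By the Paley--Zygmund inequality and symmetry, the signed sum over group $g$ is at least $N_g/\sqrt2$ with probability at least $1/24$. Since $24^{-m}>\delta_1$, we get $\sum_gN_g\le4\sqrt2\,\epsilon$. Finally, $N_g$ is at least the $g$th largest $|v_l|$, and $mN_g^2$ is at least the sum of squares of all but the $m$ largest. \QEDA

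\subsubsection*{Information released by one curator}
The next three lemmas use the following setting. The vector $X$ has $n-1$ independent $\mathrm{Bernoulli}(\rho)$ coordinates, with $\rho\le1/4$ and $d=n\rho\ge1$. The variable $\Pi$ is drawn from a positive kernel $K(\cdot\mid X)$ on a finite set, and switching coordinate $j$ changes $\log K(\pi\mid\cdot)$ by at most $\epsilon_j(\pi)$. Define
\[
b(\pi)=\frac1n\sum_j(e^{\epsilon_j(\pi)}-1),\quad \eta=\sqrt d\,\E b(\Pi),\quad\bar\eta=\min\{\eta,1\},\quad G_v=\frac1{\sqrt d}\sum_jv_j(X_j-\rho).
\]
A sign vector is \emph{balanced} if each sign occurs at least $n/4$ times. All error terms below are proportional to $\bar\eta$. This matters because very many curators with tiny $\eta$ could share the budget.

\begin{lemma}\label{lem:one}
Take one or two disjoint index sets $V_s$ of sizes $n_s\ge\alpha n\ge16$, and let $u_s=\sum_{j\in V_s}X_j$. If $g$ is a function of $u=(u_s)$ with mean zero, then for $m\in\{2,4\}$,
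\[
\E\,|\E[g\mid\Pi]|^m\lesssim\alpha^{-1/2}\,\bar\eta\,\|g\|_{2m}^m .
\]
\end{lemma}

\noindent\emph{Proof.} Let $f_\pi(u)=\P(\Pi=\pi\mid u)$ and $\bar f_\pi=\P(\Pi=\pi)$. Turning on $t$ uniformly chosen zeros in $V_s$ maps the law of $X$ given $u$ to its law given $u+te_s$. With Jensen's inequality this yields
\begin{equation}\label{eq:step}
\frac1{1+\beta}\le\frac{f_\pi(u+e_s)}{f_\pi(u)}\le1+\beta,\qquad \frac{f_\pi(u+te_s)}{f_\pi(u)}\ge e^{-t\beta},\qquad
\beta=\frac{\sum_{j\in V_s}(e^{\epsilon_j(\pi)}-1)}{n_s-u_s}.
\end{equation}
Call $u'$ central if $|u'_s-\rho n_s|\le2\sqrt{\rho n_s}$ for each $s$. This has probability at least $1/2$ and implies $u_s'\le n_s/2$. Let $W(u)=\sum_s(2+|u_s-\rho n_s|/\sqrt{\rho n_s})$, so that $\|W\|_2\le6$. Move from a central $u'$ to an arbitrary $u$, decreasing a coordinate in single steps and increasing it in one jump. Then \eqref{eq:step} gives
\[
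f_\pi(u)\ge f_\pi(u')\big\{1-2\alpha^{-1/2}\sqrt d\,b(\pi)W(u)\big\}.
\]
So the total variation distance between $f(u)$ and $f(u')$ is at most $2\alpha^{-1/2}\sqrt d\,W(u)\E[b(\Pi)\mid u']$. Averaging over central $u'$ shows that each $f(u)$ is within $4\alpha^{-1/2}\eta W(u)$ of one fixed distribution. By the triangle inequality and the trivial bound $2$,
\[
\sum_\pi|f_\pi(u)-\bar f_\pi|\lesssim\alpha^{-1/2}\bar\eta\,W(u).
\]
Since $\E g=0$ and $\E|f_\pi-\bar f_\pi|\le2\bar f_\pi$, H\"older's inequality gives
\[
\E|\E[g\mid\Pi]|^m=\sum_\pi\frac{|\E\, g\,(f_\pi-\bar f_\pi)|^m}{\bar f_\pi^{\,m-1}}\le2^{m-1}\,\E\Big[|g|^m\sum_\pi|f_\pi-\bar f_\pi|\Big].
\]
The Cauchy--Schwarz inequality completes the proof. \QEDA

\begin{lemma}\label{lem:lin}
Let $\tau\le1/4$ and $\tau d\ge4$. If $|v_j|\le2$ and $\sum_jv_j^2\le\tau^3n$, then $\|\E[G_v\mid\Pi]\|_2^2\lesssim\tau^{1/2}\bar\eta$.
\end{lemma}

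\noindent\emph{Proof.} Write $G_V$ when $v$ is the indicator of a set $V$. If $\tau n\le|V|\le3\tau n$, then $\|G_V\|_4^2\lesssim\tau$, and Lemma \ref{lem:one} gives $\|\E[G_V\mid\Pi]\|_2^2\lesssim\tau^{1/2}\bar\eta$. A set with $|V|\le\tau n$ is the difference of two nested sets of this kind, so it satisfies the same bound. Taking $\tau=1/4$ for small sets, and using Lemma \ref{lem:one} directly for large ones, gives the bound $C\bar\eta$ for every $V$. Now write
\[
G_v=\int_0^2\big(G_{\{j:v_j>t\}}-G_{\{j:v_j<-t\}}\big)\,dt .
\]
For $t\ge\tau$ both sets have at most $\tau n$ elements. Hence $\|\E[G_v\mid\Pi]\|_2\lesssim(\tau+\tau^{1/4})\sqrt{\bar\eta}$. \QEDA

\subsubsection*{Proof of Proposition \ref{prop:J}}
(a) Choosing one of two channels at random, and reporting the choice, averages both information and cost. So $J$ is concave, and clearly $J\le1$. The total variation distance between $k(x)$ and $k(x')$ is at most $|x-x'|\sum_yk_y(x')\Lip(\log k_y)$. The proof of Lemma \ref{lem:one}, with central set $[-1,1]$ and $g=Z$, then gives $I(k)\lesssim\cost(k)$.

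For the lower bound, add Laplace noise of scale $1/\eta$ and round to finitely many intervals. Every $\log k_y$ is $\eta$-Lipschitz. As the partition is refined, $I(k)$ tends to the variance explained by the unrounded output. This is at least the value $1/(1+2/\eta^2)$ given by linear regression. Taking $\eta=\sqrt2$ yields $\kappa\ge2^{-3/2}$.

(b) Choose one channel with $I/\cost\ge(1-\tau)\kappa$ and one with $I\ge1-\tau$, and call their costs $c_0$ and $c_1$. The first serves every $\eta\le c_0$, with $f=\eta/c_0$. The second serves every $\eta\ge c_1$. In between, take nearly optimal channels on a fine geometric grid and use $J(t\eta)\ge tJ(\eta)$ for $t\le1$. To make $F$ odd, multiply the input by a uniform sign and report that sign. This changes neither information nor cost. \QEDA

\begin{lemma}\label{lem:gauss}
If $d\to\infty$ and $\rho\to0$, then $\|\E[G_z\mid\Pi]\|_2^2\le(1+o(1))J(\eta)$, uniformly over kernels and balanced sign vectors $z$.
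\end{lemma}

\noindent\emph{Proof.} Use the notation of Lemma \ref{lem:one} with $V_\pm=\{j:z_j=\pm1\}$. Put $\sigma_\pm^2=\rho n_\pm$ and $\sigma^2=\rho(n-1)$. Fix $T$. Below, $o_T$ denotes a quantity that tends to zero, uniformly in $K$ and $z$, when first $n\to\infty$ and then $T\to\infty$.

Let $\psi$ be the increasing map that sends $N(0,1)$ to $N(0,1)$ conditioned on $[-T,T]$. Since $|\psi(x)|\le|x|$, its derivative $\P(|Z|\le T)e^{(\psi(x)^2-x^2)/2}$ is at most one. Take independent standard normals $Z_\pm$ and put $Z=(\sigma_+Z_+-\sigma_-Z_-)/\sigma$. Round $U_\pm=\rho n_\pm+\sigma_\pm\psi(Z_\pm)$ to adjacent integers $\tilde u_\pm$, independently and without bias. Then draw $\tilde\Pi$ from $f(\tilde u)$, and define $k_\pi(x)=\P(\tilde\Pi=\pi\mid Z=x)$.

Given $(Z_+,Z_-)$, the probability of $\pi$ is the bilinear interpolation of $f_\pi$ at $(U_+,U_-)$. By \eqref{eq:step} and $U_\pm=o(n_\pm)$, its logarithmic derivative in $U_\pm$ is at most $(1+o(1))n_\pm^{-1}\sum_{j\in V_\pm}(e^{\epsilon_j(\pi)}-1)$ in absolute value. Changing $Z$ by $t$, with the orthogonal Gaussian coordinate fixed, changes $U_\pm$ by at most $|t|\rho n_\pm/\sigma$. Averaging over that coordinate gives
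\[
\Lip(\log k_\pi)\le(1+o(1))\sqrt d\,b(\pi).
\]

By the de Moivre--Laplace local limit theorem, the ratio $q(u)$ of the law of $\tilde u$ to the law of $u$ is at most $1+o_T$. Hence $\P(\tilde\Pi=\pi)\le(1+o_T)\bar f_\pi$ and $\cost(k)\le(1+o_T)\eta$. Define $\tilde G(u)=q(u)\E[Z\mid\tilde u=u]$, with $\tilde G=0$ where $q=0$. It has mean zero and satisfies $\E[\tilde Gf_\pi]=\E[Zk_\pi(Z)]$. Therefore
\[
\|\E[\tilde G\mid\Pi]\|_2^2=\sum_\pi\frac{(\E[Zk_\pi(Z)])^2}{\bar f_\pi}\le(1+o_T)I(k)\le(1+o_T)J(\eta).
\]

It remains to replace $\tilde G$ by $G_z$, which is a function of $u$. We have
\[
\tilde G-G_z=q\,\E[Z-G_z(\tilde u)\mid\tilde u=u]+(q-1)G_z .
\]
Here $\|Z-G_z(\tilde u)\|_4=o_T$, and $\E|q-1|^8\le2\E(q-1)_+=o_T$. So $\|\tilde G-G_z\|_4=o_T$. Lemma \ref{lem:one} gives $\|\E[\tilde G-G_z\mid\Pi]\|_2^2\le o_T\,\bar\eta$, and $\bar\eta\lesssim J(\eta)$. \QEDA

\subsubsection*{Reduction to one node}
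Give $\lceil n/4\rceil$ \emph{free} nodes independent uniform labels, and give the other nodes known labels, split as evenly as possible. Align the sign of any estimate with the known labels. Then $n\mis(\hat z,z)$ is at least the number of errors on free nodes, because the opposite sign misclassifies at least half of the known nodes.

Fix a free node $i$. Reveal all other target labels, which form a balanced vector that we also denote by $z$. Reveal also all edges not incident to $i$. The revealed data are independent of $z_i$. Given them and $z_i=\pm1$, the rows $X_l=(A_{l,ij})_{j\ne i}$ are independent, with laws $P_l^\pm$. Let $P^\pm$ be the resulting laws of $\Pi$. Then
\begin{equation}\label{eq:red}
\cR\ge\tfrac18\inf\ \min_i\ \E\,\Omega,\qquad \Omega=\sum_\pi\min\{P^+(\pi),P^-(\pi)\},
\end{equation}
where the infimum is over protocols and the expectation is over the revealed data.

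To bound $\Omega$, draw the rows instead from a product $Q=\otimes_lQ_l$ of laws with full support. Under $Q$, define
\[
w_l^\pm=\frac{dP_l^\pm}{dQ_l}(X_l),\qquad\bar w_l^\pm=\E[w_l^\pm\mid\Pi],\qquad\phi(t)=t-1-\log t\ge0 .
\]

\begin{lemma}\label{lem:test}
With expectations under $Q$,
\begin{align}
-\log\Omega&\le2+\sum_\pm\sum_{l\ge0}\E\phi(\bar w_l^\pm),\label{eq:t1}\\
-\log\Omega&\le2+\sum_\pm\E\phi(\bar w_0^\pm)+\sum_{l\ge1}\E\max_\pm\phi(\bar w_l^\pm)+\sum_\pm\Big(\sum_{l\ge1}\|\bar w_l^\pm-1\|_2^2\Big)^{1/2}.\label{eq:t2}
\end{align}
\end{lemma}

\noindent\emph{Proof.} By \eqref{eq:rect}, the rows remain independent given $\Pi$. So $P^\pm(\pi)=Q(\pi)e^{-D^\pm}$, where $D^\pm=-\sum_l\log\bar w_l^\pm$. Jensen's inequality gives $-\log\Omega\le\E\max_\pm D^\pm$. Since $\max\{D,0\}\le D+e^{-D}$ and $\E D^\pm=\sum_l\E\phi(\bar w_l^\pm)$, we get \eqref{eq:t1}.

For \eqref{eq:t2}, treat the term $l=0$ in the same way, and write $-\log\bar w=\phi(\bar w)-(\bar w-1)$ for the others. The variables $\bar w_l^\pm-1$ are orthogonal in $l$, because conditional independence gives $\E(\bar w_l^\pm-1)(\bar w_{l'}^\pm-1)=\E(w_l^\pm-1)(w_{l'}^\pm-1)=0$ for $l\ne l'$. \QEDA

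\subsubsection*{The pilot and the margins}

\begin{lemma}\label{lem:pilot}
The pilot \eqref{eq:pilot} is $\epsilon_0$-DP for the edges of $A_0$. With probability at least $1-e^{-n}$, it satisfies $\mis(\tilde z,z)\le8/\min\{\epsilon_0\gamma_0d_0,\lambda_0^2/4\}$.
\end{lemma}

\noindent\emph{Proof.} Adding an edge multiplies each weight, and hence their sum, by a factor in $[1,e^{t_0}]$. This proves privacy.

The probability of $x$ is at most the ratio of its weight to that of $z$. If $\mis(x,z)\ge\alpha$, this ratio is a product of at least $\alpha n^2/2$ independent factors $e^{t_0Y}$, where $Y=-z_iz_j(A_{0,ij}-\rho_0)$. Since $\E Y=-\rho_0\gamma_0$ and $\E Y^2\le2\rho_0$, each factor has mean at most $e^{-t_0\rho_0\gamma_0/2}$. Summing over $x$ gives $2^n\exp(-\alpha nt_0\gamma_0d_0/4)$. Take $\alpha=8/(t_0\gamma_0d_0)$. \QEDA

\medskip
The law of the networks is unchanged when $z$ is replaced by $-z$. We therefore condition on $\tilde z$ and take $z$ to be aligned with it.

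\begin{lemma}\label{lem:margin}
Suppose $\lambda=O(1)$. Fix $\tilde z$ and a set $R$ with $|R|\ge n/2$. Put $r'=1-2h'_l$, $q=n^{-1}\sum_{j\in R\setminus\{i\}}\tilde z_jz_j$ and $\sigma^2=(1-\rho_l)|R\setminus\{i\}|/n$. For every odd Lipschitz function $F$,
\[
z_i\,\E F(G_{l,i}(R))=r'\,\E F(r'\lambda_lq+\sigma Z)+O(\Lip(F)/\sqrt d).
\]
\end{lemma}

\noindent\emph{Proof.} Given $z_{l,i}$, the entries $A_{l,ij}$ are independent with means $\rho_l(1+\gamma_lr'z_{l,i}z_j)$. So the margin has mean $z_{l,i}r'\lambda_lq$ and variance $\sigma^2+O(\gamma)$, and $\gamma=O(d^{-1/2})$. Apply Lemma \ref{lem:aux}(a) and average over $z_{l,i}$. \QEDA

\subsection{Main proofs}\label{app:main}

\subsubsection*{Proof of Theorem \ref{th:pure}}

\emph{Lower bound.} Take all $h'_l=0$, and let $Q_l$ have independent $\mathrm{Bernoulli}(\rho_l)$ coordinates. Under $Q$, the kernel from $X_l$ to $\Pi$ is $a_l$ times a function of $\pi$. It fits the setting of Lemma \ref{lem:one} with $\epsilon_j=\epsilon_{l,ij}$. Write $b_l,\eta_l,\bar\eta_l$ for the corresponding quantities. By Proposition \ref{prop:comp}(a),
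\begin{equation}\label{eq:budget}
\sum_{l\ge0}b_l(\pi)\le e^\epsilon-1\quad\text{for every }\pi .
\end{equation}

Two bounds hold at every signal strength. First, Jensen's inequality gives $\E\phi(\bar w_l^\pm)\le\mathrm{KL}(Q_l\|P_l^\pm)\lesssim\lambda_l^2$. Second, let $P_{l,\theta}$ have independent coordinates with means $p_{lj}(\theta)=\rho_l(1+\theta\gamma_lz_j)$. Switching coordinate $j$ changes $a_l$ by at most $(e^{\epsilon_{l,ij}}-1)a_l$. So $|\partial_\theta\log\E_{P_{l,\theta}}a_l|\le\gamma_ld_lb_l$, and hence $|\log\bar w_l^\pm|\le\gamma_ld_lb_l$.

By \eqref{eq:budget}, the target therefore contributes $O(\cE_0)$ to \eqref{eq:t1}, and the sources contribute $O(\min\{L\lambda^2,\epsilon\sqrt d\,\lambda\})$. This settles the case $\lambda\ge1$.

Now let $\lambda\le1$, fix a source, and drop the index $l$. For a sign vector $x$, put
\[
w_x=\prod_j\Big(1+\gamma x_j\frac{X_j-\rho}{1-\rho}\Big),\qquad g_x=\log w_x-\E\log w_x .
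\]
Then $w^\pm=w_{\pm z}$. Both $w_x$ and $g_x$ depend only on the counts over $\{x_j=1\}$ and $\{x_j=-1\}$. We have $g_x=\sum_j\gamma\{x_j+O(\gamma+\rho)\}(X_j-\rho)$ and $|\E\log w_x|\lesssim\lambda^2$. For fixed $m$, we also have $\|g_x\|_m\lesssim\lambda$ and $\E w_x^m\le e^{C_m\lambda^2}$. The inequalities $|w-1|\le(1+w)|\log w|$ and $\phi(w)\le(1+w)\log^2w$ then give
\begin{equation}\label{eq:mom}
\|w_x-1\|_4+\|g_x\|_8\lesssim\lambda,\qquad\|w_x-1-\lambda G_x\|_4\lesssim\lambda(\lambda+\rho).
\end{equation}

By Jensen's inequality, $\log\bar w^\pm\ge-C\lambda^2-B^\pm$, where $B^\pm=|\E[g_{\pm z}\mid\Pi]|$. Also $\phi(t)\le(t-1)^2/(2\min\{t,1\})$, and $\phi(t)\le-\log t$ for $t\le1$. Separating the cases $B^\pm\le a$ and $B^\pm>a$, we obtain for every $a\in(0,1]$
\begin{equation}\label{eq:phi}
\phi(\bar w^\pm)\le\tfrac12e^{a+C\lambda^2}(\bar w^\pm-1)^2+C(B^\pm/a)^4 .
\end{equation}
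Take $a=1$. Lemma \ref{lem:one} and \eqref{eq:mom} give $\E\phi(\bar w_l^\pm)\lesssim\lambda^2\bar\eta_l$. By \eqref{eq:budget}, $\sum_{l\ge1}\bar\eta_l\lesssim\min\{L,\epsilon\sqrt d\}$. The bound follows from \eqref{eq:red} and \eqref{eq:t1}.

\medskip
\emph{Upper bound.} We may assume that $\cE$ exceeds a large constant. Publish the pilot with budget $\epsilon/2$ and take $R=[n]$. If $C_0$ is large, then $q\ge1/2$ in Lemma \ref{lem:margin} for every node, except with probability $e^{-n}\le e^{-c\cE}$.

Suppose first that $\lambda=O(1)$. Use $N=\min\{L,\lfloor\epsilon\sqrt d/8\rfloor\}$ sources. For each node, each of them sends a random sign with mean $\tanh G_{l,i}([n])$. A dyad changes two margins in a source, each by at most $d^{-1/2}$. So each source's message is $4d^{-1/2}$-DP, and the protocol is $(\epsilon,0)$-dyad-DP. By Lemma \ref{lem:margin}, each sign has bias at least $c\lambda-Cd^{-1/2}$ toward $z_i$. This is at least $c\lambda/2$, because $\lambda^2d\ge\cE$ is large. By Hoeffding's inequality, the majority vote errs with probability at most $e^{-cN\lambda^2}$.

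Suppose next that $\lambda\ge9$ and all $h_l=0$. Use $N=\min\{L,\lfloor\epsilon\gamma d/81\rfloor\}$ sources, and put $t=\epsilon/(4N)$. Each source adds to $\sqrt{d_l}\,G_{l,i}([n])$ an independent integer noise with probabilities proportional to $e^{-t|m|}$. It sends the sum $Y$ clipped to $[-\gamma d/2,\gamma d/2]$. The sources spend $2Nt=\epsilon/2$ in total.

Let $a=\min\{t/2,\gamma/8\}$, so that $a\gamma d\ge81/8$. The noise has moment generating function at most $2$ at $\pm a$. Hence $\E e^{-az_iY}\le2\exp(-a\gamma d_l/2+2a^2d_l)\le2e^{-a\gamma d/4}$. Clipping adds at most $e^{-a\gamma d/2}$, and the total is at most $e^{-a\gamma d/8}$. So the sign of the sum of the messages errs with probability at most $\exp(-\min\{\epsilon\gamma d,N\lambda^2\}/64)\le e^{-c\cE}$. \QEDA

\subsubsection*{Proof of Theorem \ref{th:approx}}

Write $\ell=\log(1/\delta)$. For the upper bound, run the sign protocol above with $N=\min\{L,\lfloor c\epsilon^2d/\ell\rfloor\}$ sources. Privacy follows from Lemma \ref{lem:aux}(b), and the error analysis is unchanged.

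For the lower bound, take $h'_l=0$ and $Q_0=P_{0,0}$, so that the target contributes $O(\lambda_0^2)$ to \eqref{eq:t1}. For $l\ge1$, let $Q_l$ be the mixture of $P_{l,\theta_l}$ over $\theta_l$ uniform on $[-1,1]$. Define
\[
S_l^\pm=d_l^{-1/2}\sum_{j:z_j=\pm1}\big(X_{lj}-p_{lj}(\theta_l)\big),\qquad \bar S_l^\pm=\E[S_l^\pm\mid\Pi,\theta_l],\qquad \Gamma_l=|\bar S_l^+|+|\bar S_l^-| .
\]
By \eqref{eq:rect}, conditioning also on the other $\theta_{l'}$ does not change $\bar S_l^\pm$. It suffices to prove
\begin{equation}\label{eq:two}
\E\phi(\bar w_l^\pm)\lesssim\lambda^2\,\E\Gamma_l^2,\qquad \sum_{l\ge1}\E\Gamma_l^2\lesssim\min\{L,\epsilon^2d/\ell\}.
\end{equation}

\emph{The first inequality.} Fix $\pi$. Let $f(\theta)=Q(\Pi=\pi\mid\theta_l=\theta)$, let $\bar f$ be its average over $\theta$, and put $y=\lambda\E[\Gamma_l\mid\Pi=\pi]$. Then $\bar w_l^\pm=f(\pm1)/\bar f$. The score of $P_{l,\theta}$ is a linear combination of $S_l^+$ and $S_l^-$ with coefficients $O(\lambda)$. So $|f'|\lesssim\lambda\Gamma_lf$, and
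\[
|\bar w_l^\pm-1|\le\bar f^{-1}\int_{-1}^1|f'|\lesssim y .
\]
Likewise, $\log(dP_{l,\pm1}/dP_{l,\theta})$ is such a linear combination minus a constant of order $O(\lambda^2)$. Jensen's inequality gives $\log\{f(\pm1)/f(\theta)\}\ge-C\lambda^2-C\lambda\Gamma_l$. Average this over the posterior of $\theta$, under which $\log\{f(\theta)/\bar f\}$ has nonnegative mean. We get $\log\bar w_l^\pm\ge-C-Cy$. Thus $\phi(\bar w_l^\pm)\lesssim(\bar w_l^\pm-1)^2\lesssim y^2$ if $y\le1$, and $\phi(\bar w_l^\pm)\lesssim y\le y^2$ otherwise. Take expectations.

\medskip
\emph{The second inequality.} The bound $O(L)$ is immediate. For the other bound, condition on all $\theta_l$. Let $\mathcal F_j$ be generated by $\Pi$ and all entries $X_{lj'}$ with $j'\ne j$. Let $a_l^1$ and $a_l^0$ be the values of $a_l$ with $X_{lj}$ set to $1$ and to $0$. With $p=p_{lj}(\theta_l)$, define
\[
Y_{lj}=\frac{X_{lj}-p}{\rho_l},\qquad D_{lj}=\E[Y_{lj}\mid\mathcal F_j]=\frac{p(1-p)}{\rho_l}\cdot\frac{a_l^1-a_l^0}{pa_l^1+(1-p)a_l^0}.
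\]
Then $\E|Y_{lj}|\le3$ and $|D_{lj}|\le\frac32(e^{|v_l|}-1)$, with $v_l$ as in Proposition \ref{prop:comp}(b) for the pair $\{i,j\}$.

The condition on $\delta$ gives $\delta_1\le\delta^{1/4}/40$ and $L\delta_1\le\epsilon$. So the proposition applies with $m=\lceil\ell/13\rceil$. Its conclusion is an event $\mathcal G_j\in\mathcal F_j$ whose complement has probability at most $\delta_1$ given any input. In particular,
\[
\E[|D_{lj}|;\mathcal G_j^c]\le\E[|Y_{lj}|;\mathcal G_j^c]\le3\delta_1 .
\]

Let $H(x)=x^2$ for $|x|\le t$ and $H(x)=2t|x|-t^2$ otherwise. This function is convex and at most $\min\{x^2,2t|x|\}$. On $\mathcal G_j$ we have $|D_{lj}|\lesssim|v_l|$, and so $\sum_lH(D_{lj})\lesssim\epsilon^2/\ell+\epsilon t$. Since $\bar S_l^\pm/\sqrt{d_l}=n^{-1}\sum_{j:z_j=\pm1}\E[D_{lj}\mid\Pi]$, Jensen's inequality gives
\[
\sum_l\E H(\bar S_l^\pm/\sqrt{d_l})\le\max_j\sum_l\E H(D_{lj})\lesssim\epsilon^2/\ell+(\epsilon+L\delta_1)t .
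\]
Choose $t=T/\sqrt d$ with $T=C_1\sqrt\ell$. Then
\[
(\bar S_l^\pm)^2\le d_lH(\bar S_l^\pm/\sqrt{d_l})+4(|\bar S_l^\pm|-T/2)_+^2 .
\]
By Jensen's and Bernstein's inequalities and $\ell\le d$, the last term has mean $O(\delta)=O(1/L)$ when $C_1$ is large. Therefore $\sum_l\E\Gamma_l^2\lesssim\epsilon^2d/\ell+\epsilon\sqrt{d\ell}+1$. The first term dominates because $\epsilon^2d\ge\ell^3$. This proves \eqref{eq:two}. \QEDA

\subsubsection*{Proof of Corollary \ref{cor}}
The union is a block model with edge probabilities $1-(1-\rho(1\pm\gamma))^L$. Its parameters satisfy $\rho\le\rho'\le L\rho$, $\rho'\asymp L\rho$ and $c\gamma\le\gamma'\le\gamma$. A dyad affects only one edge of the union. Theorem \ref{th:pure}, applied with the union as the only source, gives an exponent of order $\min\{L\lambda^2,\epsilon\gamma Ld\}$. This equals $L\lambda^2$, since $\gamma\le d^{-1/2}\le\epsilon$. \QEDA

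\subsubsection*{Proof of Theorem \ref{th:exact}}

The first inequality follows from Theorem \ref{th:alg} by letting $\tau\to0$ and $M\to\infty$ after $n\to\infty$. We prove the second. Note that $d\to\infty$, because $\cE^*(\epsilon)\lesssim\lambda^2\epsilon\sqrt d$. Use the reduction to one node with $h'_l=h_l$, and fix a small $\tau>0$.

\emph{Step 1: the revealed edges say little about the source labels.} Condition on the other target labels. Let $A_l^\circ$ be the revealed part of $A_l$, and put $\zeta_{lj}=\E[\xi_{l,j}\mid A_l^\circ]-r_l$. We claim that, with probability $1-o(1)$, every source satisfies
\begin{equation}\label{eq:good}
\sum_{j\ne i}\zeta_{lj}^2\le\tau^3n,\qquad\P\big((z_{l,j})_{j\ne i}\text{ is not balanced}\mid A_l^\circ\big)\le e^{-cn}.
\end{equation}
Each sign occurs in $(z_{l,j})_{j\neq i}$ at least $3n/8-1$ times in expectation. So the second statement follows from Hoeffding's and Markov's inequalities and $\log L=o(n)$.

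For the first, let $Y_j$ be the log-likelihood ratio of $A_l^\circ$ for $\xi_{l,j}=1$ against $\xi_{l,j}=-1$, with the other signs at their true values. The posterior mean of $\xi_{l,j}$, given $A_l^\circ$ and the other signs, is within $\min\{2,|Y_j|\}$ of $r_l$. Hence
\[
\sum_j\zeta_{lj}^2\le\E\Big[\sum_j\min\{4,Y_j^2\}\ \Big|\ A_l^\circ\Big].
\]
Given all signs, $Y_j$ depends only on the edges at $j$, and $\E Y_j^2\lesssim\lambda^2\to0$. By Lemma \ref{lem:aux}(c), at most $\tau^4n$ nodes have $|Y_j|>\tau^2$, except with probability $e^{-c_\tau n}$. Outside that event the sum inside the expectation is at most $5\tau^4n$. Markov's inequality and a union bound over $l$ now prove the claim.

\medskip
\emph{Step 2: one source.} Fix revealed data satisfying \eqref{eq:good}. Take $Q$ as in the proof of Theorem \ref{th:pure}, so that \eqref{eq:budget} holds, and drop the index $l$. Now $w^\pm=\E_xw_x$, where $x_j=z_{l,i}z_{l,j}$ has its conditional law given the revealed data and $z_i=\pm1$. Since $\xi_{l,i}$ is independent of these data and of the other signs,
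\[
\E_xx_j=\pm rz_j(r+\zeta_j),\qquad\text{so}\qquad \E_xG_x=\pm(r^2G_z+rG_v)\quad\text{with }v_j=z_j\zeta_j .
\]
Put $\hat\eta=\bar\eta+e^{-cn}$. Apply Lemma \ref{lem:one} to $w_x-1-\lambda G_x$ for balanced $x$, and Jensen's inequality for unbalanced $x$. Apply Lemma \ref{lem:lin} to $G_v$. With \eqref{eq:mom}, this gives
\begin{equation}\label{eq:exp}
\big\|\bar w^\pm-1\mp r^2\lambda\,\E[G_z\mid\Pi]\big\|_2\le(C\tau^{1/4}+o(1))\,\lambda\sqrt{\hat\eta}.
\end{equation}

Inequality \eqref{eq:phi} remains valid with $B^\pm=\E_x|\E[g_x\mid\Pi]|$, and the same argument gives $\E(B^\pm)^4\lesssim\lambda^4\hat\eta$. Take $a=\lambda^{1/4}$ in \eqref{eq:phi}. The leading term in \eqref{eq:exp} has the same square for both signs. So Lemma \ref{lem:gauss} and $\bar\eta\lesssim J(\eta)$ give, uniformly over sources and protocols,
\[
\E\max_\pm\phi(\bar w_l^\pm)\le\tfrac12\big(1+C\tau^{1/4}+o(1)\big)\,r_l^4\lambda_l^2J(\eta_l)+Ce^{-cn}.
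\]

\emph{Step 3: summation.} By \eqref{eq:budget}, the numbers $\eta_l/\sqrt{d_l}=\E b_l(\Pi)$ form a feasible allocation in \eqref{eq:star} for the budget $e^\epsilon-1$. Also $Le^{-cn}\to0$. In \eqref{eq:t2}, the target term is $O(\cE_0)$, and by \eqref{eq:exp} the last term is $O(\sqrt{\cE^*(\epsilon)})$. Hence
\[
-\log\Omega\le(1+C\tau^{1/4}+o(1))\,\cE^*(e^\epsilon-1)
\]
on an event of probability $1-o(1)$. Apply \eqref{eq:red} and let $\tau\to0$. \QEDA

\subsubsection*{Proof of Theorem \ref{th:alg}}

\emph{Privacy.} Fix a transcript. It determines the reference sets, the active nodes and the silences. Its probability is that of the pilot times the product of $k_{l,y_{l,i}}(G_{l,i}(R_t))$ over the answered queries.

Changing the dyad $\{i,j\}$ moves $G_{l,i}(R_t)$ by at most $d_l^{-1/2}$, and only if $j\in R_t$. Let $n_{ij}$ count the stages in which $i$ is active and $j\in R_t$. Then the log-probability changes by at most $\tau\epsilon+(n_{ij}+n_{ji})(1-\tau)\epsilon/M$. If neither node is withdrawn, $n_{ij}=n_{ji}=M/2$. If $i$ is withdrawn, $n_{ij}\le M-t_i$ and $n_{ji}\le t_i$, and symmetrically for $j$. In every case the change is at most $\epsilon$.

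\medskip
\emph{One stage.} Constants may now depend on $\tau$ and $M$. We have $\mu\to\infty$ and $\mu\lesssim\lambda^2\epsilon\sqrt d$. Hence $\epsilon\sqrt d\gg\mu$, $n\gg\mu$ and $\lambda\sqrt d\to\infty$.

Call the history before stage $t$ \emph{good} if the pilot satisfies the bound in Lemma \ref{lem:pilot}, which is $o(1)$, and $|R_t|\ge(1-M/\mu)n$. Condition on a good history. The sources in $B_t$ are independent of it and of each other. Generate their answers for all nodes, ignoring the silence rule, and let $T_{i,t}'$ be the resulting statistics.

Fix $l\in B_t$ and put $Y_i=z_is_l(y_{l,i})$. In Lemma \ref{lem:margin} we have $q\to1$ and $\sigma\to1$. For a listed channel, $x\mapsto\E F(x+\sigma Z)$ vanishes at zero, and its derivative tends to $\E[ZF(Z)]=I(k)$ as $x\to0$ and $\sigma\to1$. Since $\lambda\sqrt d\to\infty$, this gives the first of the following estimates:
\[
\E Y_i\ge(1-o(1))r_l^2\lambda_lI_l,\qquad\E Y_i^2=(1+o(1))I_l,\qquad\E Y_iY_{i'}=o(I_l)\quad(i\ne i').
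\]
For the other two, condition on $z_l$ and $A_{l,ii'}$. The two margins are then independent, and by Lemma \ref{lem:aux}(a) each is within $o(1)$ of $N(0,1)$ in Wasserstein distance. All three estimates are uniform in $l$, because the list of channels is finite and the blank has score zero.

The scores are bounded and $\lambda\to0$. A second-order Taylor expansion and \eqref{eq:batch} therefore give, for fixed $a\ge0$ and any set $V$ of fixed size $m$,
\begin{equation}\label{eq:mgf}
\log\E\exp\Big(-a\sum_{i\in V}z_iT'_{i,t}\Big)\le m\mu\,(a^2-2a+o(1)).
\end{equation}

The charges to node $i$ are independent, and each is $O(d^{-1/2})$. By the same normal approximation and \eqref{eq:batch}, their total mean is at most $(1-2\tau+o(1))\epsilon/M$. By Chernoff's bound, some curator is silenced for $i$ with probability at most $e^{-c\epsilon\sqrt d}=e^{-\omega(\mu)}$. Otherwise $T_{i,t}=T'_{i,t}$.

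\medskip
\emph{Histories stay good.} Take $a=\tau$ in \eqref{eq:mgf}. For large $n$, any $m$ given nodes are all withdrawn at stage $t$ with probability at most $e^{-m\tau^2\mu/2}$. By counting $m$-subsets, more than $n/\mu$ nodes are withdrawn with probability at most $(2\mu)^me^{-m\tau^2\mu/2}$. This is at most $e^{-M\mu}$ for $m=\lceil4M/\tau^2\rceil$. So all histories are good except with probability $e^{-n}+Me^{-M\mu}$.

\medskip
\emph{Error of one node.} If $i$ is misclassified, then $\prod_te^{-z_iT_{i,t}}\ge1$, where the product is over its active stages. We bound the expectation of this product on the event that all histories are good and no curator is silenced for $i$.

By \eqref{eq:mgf} with $a=1$, any stage contributes a conditional factor of at most $e^{-\mu+o(\mu)}$. Put $x=2(1-\tau)\mu$. By \eqref{eq:mgf} with $a=2$, a stage in which $i$ is tested and not withdrawn contributes at most
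\[
\E\big[e^{-z_iT'_{i,t}};\,|T'_{i,t}|\ge x\big]\le e^{-x}\big(1+\E e^{-2z_iT'_{i,t}}\big)\le e^{-2(1-\tau)\mu+o(\mu)} .
\]
A node that is never withdrawn has $M/2$ stages of this kind. A node withdrawn at $t_i$ has $t_i-1$ of them, followed by $M-2t_i+1$ further active stages. In each of these $M/2+1$ cases, the product of the factors is at most $\exp\{-(1-\tau)(M-1)\mu+o(\mu)\}$.

Add the probabilities of the exceptional events and average over $i$. Since $M\mu\ge(1-4\tau)\cE^*(\epsilon)$, the theorem follows. \QEDA

\subsection{Auxiliary lemmas}\label{app:aux}

\begin{lemma}\label{lem:aux}
(a) {\rm(Normal approximation \cite{cgs11}.)} Let $W$ be a sum of independent variables, each within $a$ of its mean, and let $\sigma^2=\operatorname{Var}W$. Then $|\E F(W)-\E F(\E W+\sigma Z)|\le Ca\Lip(F)$.

(b) {\rm(Advanced composition \cite{drv10}.)} The composition of $N$ mechanisms, each $\epsilon'$-DP, is $\big(\epsilon'\sqrt{2N\log(1/\delta)}+N\epsilon'(e^{\epsilon'}-1),\,\delta\big)$-DP.

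(c) {\rm(Read-two families \cite{glss15}.)} Suppose $m$ events, each of probability at most $p$, are determined by independent variables, and each variable affects at most two of the events. Then at least $(p+t)m$ of the events occur with probability at most $e^{-t^2m}$.
\end{lemma}

\end{document}
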